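# Limits of Uniform Weighting in the Calibration of High-Dimensional Covariance and Precision Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance and precision matrices are often estimated by adding a multiple of the identity to a weighted sample covariance matrix. Zhang, Rubio, and Palomar argued that uniform weights are asymptotically optimal under quadratic loss for either matrix. We determine how far this principle extends to the power losses $\|\hat{\mathbf R}^p-\mathbf R^p\|_F^2$, where $p=\pm1$ gives their two losses and $p=0$ denotes the log-Euclidean loss. We use their model, with i.i.d. entries and dimension proportional to sample size. The gain of weighting is the ratio of the best limiting loss with uniform weights to the best limiting loss with deterministic weights, maximized over population spectra and aspect ratios. We prove that the gain is infinite if and only if $-1/3<p<1/2$. It is finite but larger than one for $-1/2<p\le-1/3$, and it equals one for $1/2\le|p|\le1$. The gain is also infinite for the sum of the two quadratic losses, although uniform weights are optimal for each summand. Every infinite gain is obtained by discarding samples without looking at them.**

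***Index Terms*—Asymptotic analysis, log-Euclidean loss, precision matrix estimation, random matrix theory, shrinkage, weighted sampling.**

## I. Introduction

When the observation dimension is comparable to the number of samples, the sample covariance matrix needs regularization before it is inverted, used for whitening, or mapped to its logarithm. Linear shrinkage is the most common remedy. One may also give each sample its own weight. For independent and identically distributed (i.i.d.) Gaussian samples this appears pointless, since no sample is more reliable than another. We show that the answer depends on the loss, and that equal weights can be worse by an arbitrarily large factor even after optimal tuning.

### A. Literature Review

Ledoit and Wolf [2] calibrated linear shrinkage under quadratic loss. Sample weights were combined with shrinkage in [3] for portfolio selection, and by Zhang, Rubio, and Palomar [1] for precision matrix estimation. The latter is the closest work to ours. It observes that symmetry among the samples does not by itself force equal weights. It then deduces their asymptotic optimality for three losses from a convexity statement [1, Lemma 4 and Proposition 5].

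Power losses [4] and the log-Euclidean loss [5] are standard ways of comparing covariance matrices, and they interpolate between the two quadratic losses of [1]. Nonlinear shrinkage [6], including its weighted [7] and higher-order [8] versions, enlarges the class of estimators. It does not determine which weights are best within the linear class.

Related results in regression favor using all the data. Optimally tuned ridge regression improves with the sample size in the settings of [9], [10]. Subsampling and weighting are equivalent, to first order, to a change of the ridge parameter [10], [11]. Selecting samples according to their values can help [12], but our weights do not depend on the data.

### B. Methodology and Contributions

We identify all power losses for which weighting can improve on uniform weights by an unbounded factor. Within $-1\le p\le1$, we also identify all those for which uniform weights are always optimal. The two answers differ, and the first involves the asymmetric critical exponent $p=-1/3$. To our knowledge, neither boundary was known, and no unbounded gain had been exhibited in this model.

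The analysis uses the joint distribution of sample and population eigenvalues, as in [6]. We represent weighting as a random perturbation of the unweighted sample eigenvalues. This representation is a form of Biane's subordination kernel [13], and its first-order content is the equivalence of [10], [11]. The main new steps are the constructions with unequal weights and an upper bound on the gain that holds for every spectrum when $-1/2<p\le-1/3$.

### C. Organization of the Paper

Section II formulates the problem, and Section III gives the limiting losses. Section IV states the classification and its upper bounds. Section V presents the examples that give the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* The unit mass at $y$ is $\varepsilon_y$, and $y_+=\max(y,0)$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\simeq B$ if also $B\lesssim A$. The dependence of the constants is specified where they occur.

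## II. Weighted Shrinkage: Problem Formulation

Let the columns of the $M\times N$ matrix $\mathbf Y$ be i.i.d. observations with mean zero and covariance matrix $\mathbf R$. Following [1], consider

$$\hat{\mathbf R}=\frac1N\mathbf Y\mathbf T\mathbf Y^H+\rho\mathbf I,\tag{1}$$

where $\mathbf T$ is diagonal and nonnegative and $\rho>0$. The weights are *uniform* if $\mathbf T=\alpha\mathbf I$ for some $\alpha\ge0$.

Set $f_p(y)=y^p$ for $p\ne0$ and $f_0(y)=\log y$. The loss is

$$\mathcal L_p=\frac1M\|f_p(\hat{\mathbf R})-f_p(\mathbf R)\|_F^2.\tag{2}$$

The values $p=1$, $-1$, and $-1/2$ measure the error in the covariance, precision, and whitening matrices, respectively. As in problem (32) of [1], we choose the parameters to minimize the asymptotic loss, so they may depend on the population spectrum. All comparisons are within the class (1).

## III. Asymptotic Equivalents

### A. Assumptions and Further Definitions

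**(A1)** $\mathbf Y=\mathbf R^{1/2}\mathbf X$. The entries of $\mathbf X$ are i.i.d. from a fixed law with mean zero, variance one, and finite moments of all orders.

**(A2)** $M/N\to c\in(0,\infty)$. The eigenvalues of $\mathbf R$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to $H$. The weights are deterministic and uniformly bounded, and their empirical distribution converges to $\tau$.

Put $\mu=cH$, $\bar r=\int r\,dH$, and $t_k=\int t^k\,d\tau$. For $\lambda>0$, let $\delta=\delta(\lambda)>0$ and $a=a(\lambda)$ be the unique solution of

$$\delta=\int\frac{r}{ar+\lambda}\,d\mu(r),\qquad a=\int\frac{t}{1+\delta t}\,d\tau(t).\tag{3}$$

The quantity $a$ is denoted by $\tilde\delta$ in [1].

Let $(x_i,\mathbf u_i)$ and $(r_j,\mathbf v_j)$ be orthonormal eigenpairs of $\mathbf Y\mathbf T\mathbf Y^H/N$ and $\mathbf R$, respectively. Define the probability measure

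$$\Pi_M=\frac1M\sum_{i,j}|\mathbf u_i^H\mathbf v_j|^2\,\varepsilon_{(x_i,r_j)}.\tag{4}$$

### B. Asymptotic Equivalents of Loss Functions

The first lemma restates a known deterministic equivalent.

*Lemma 1:* Under (A1) and (A2), $\Pi_M$ converges weakly, almost surely, to the law of a bounded pair $(x,r)$ with $x\ge0$, $r\sim H$, and

$$\mathsf E\left[\frac1{x+\lambda}\,\Big|\,r\right]=\frac1{a(\lambda)r+\lambda},\qquad\lambda>0.\tag{5}$$

Moreover, almost surely,

$$\mathcal L_p\to\bar{\mathcal L}_p(\tau,\rho):=\mathsf E\big(f_p(x+\rho)-f_p(r)\big)^2,\tag{6}$$

and

$$\mathsf E[x\mid r]=t_1r,\qquad \mathsf{var}(x\mid r)=c\,t_2\,\bar r\,r.\tag{7}$$

*Proof:* See Appendix A. ■

Write $(s,r)$ for the pair obtained with $\tau=\varepsilon_1$. The uniform weight $\alpha$ then corresponds to $x=\alpha s$. For general $\tau\ne\varepsilon_0$, define the equivalent uniform weight

$$\alpha(\lambda)=\frac{a(\lambda)}{1-a(\lambda)\delta(\lambda)}.\tag{8}$$

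*Lemma 2:* The function $\alpha(\lambda)$ is nondecreasing. The pairs $(x,r)$ and $(s,r)$ can be coupled so that, for all $\lambda>0$,

$$\mathsf E\left[\frac1{x+\lambda}\,\Big|\,s,r\right]=\frac1{\alpha(\lambda)s+\lambda},\qquad \mathsf E[x\mid s,r]=t_1s.\tag{9}$$

*Proof:* See Appendix A. ■

## IV. Optimal Selection of the Weights

Let $\bar{\mathcal L}_p^{\rm u}=\inf_{\alpha\ge0,\rho>0}\bar{\mathcal L}_p(\varepsilon_\alpha,\rho)$ be the best limiting loss with uniform weights. The *gain* $\Gamma_p\in[1,\infty]$ is the smallest constant such that

$$\bar{\mathcal L}_p^{\rm u}\le\Gamma_p\,\bar{\mathcal L}_p(\tau,\rho)\tag{10}$$

for all $\rho>0$ and all $c,H,\tau$ allowed by (A2). Thus $\Gamma_p=1$ means that uniform weights are always asymptotically optimal.

*Theorem 3:* Under (A1) and (A2), $\Gamma_p=\infty$ if and only if $-1/3<p<1/2$. More precisely:

1. $\Gamma_p=1$ for $1/2\le|p|\le1$, and $\Gamma_p<\infty$ for $|p|>1$.
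2. $1<\Gamma_p<\infty$ for $-1/2<p\le-1/3$.
3. $\Gamma_p=\infty$ for $-1/3<p<1/2$, even if $c$ is held at any fixed value.

The theorem follows from Propositions 4–7. We begin with the upper bounds.

*Proposition 4:* Let $\tau\ne\varepsilon_0$, and let $\phi(y,r)$ be continuous on $(0,\infty)^2$. Then

$$\mathsf E\,\phi(\alpha s+\rho,r)\le\mathsf E\,\phi(x+\rho,r)$$

holds with $\alpha=t_1$ if $\phi$ is convex in $y$, and with $\alpha=\alpha(\rho)$ if $\phi$ is convex in $1/y$. In particular, part 1 of Theorem 3 holds.

*Proof:* Apply Jensen's inequality conditionally on $(s,r)$ and use (9).

For $1/2\le p\le1$, the function $(w^p-1)^2=w^{2p}-2w^p+1$ is convex on $[0,\infty)$. For $p>1$, it lies between two positive multiples, depending only on $p$, of the convex function $(w-1)^2+|w-1|^{2p}$. Take $w=y/r$ for positive exponents and $w=r/y$ for negative exponents. ■

Proposition 4 also repairs a step in [1]. Lemma 4 of that paper asserts that the asymptotic quadratic precision loss is convex in $(\mathbf T,\rho)$. At $\mathbf T=\mathbf 0$ and $\mathbf R=\mathbf I$, however, this loss is $(1-1/\rho)^2$, which is strictly concave for $\rho>3/2$. The conclusion that uniform weights are optimal for $p=-1$ is nevertheless correct.

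For $|p|<1/2$, the loss grows sublinearly in both $y$ and $1/y$, so it is not comparable to a convex function of either variable. A different mechanism limits the gain in part of this range.

*Proposition 5:* If $-1/2<p\le-1/3$, then $\Gamma_p<\infty$.

*Proof:* See Appendix B. ■

## V. Examples With Two Eigenvalues

Consider a population with condition number $\Lambda$, and weights that retain a fraction $\nu$ of the samples:

$$H=(1-\theta)\varepsilon_1+\theta\varepsilon_\Lambda,\qquad \tau_\nu=(1-\nu)\varepsilon_0+\nu\varepsilon_{1/\nu}.\tag{11}$$

### A. Unbounded Gain From Discarding Samples

*Proposition 6:* Fix $c>0$. In each row below, for all large $\Lambda$, the best limiting loss with uniform weights divided by the limiting loss of $(\tau_\nu,\rho=1)$ is at least a positive constant times the last entry. The constant depends only on $c$ and $p$.

| Loss | $\theta$ | $\nu$ | Ratio |
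|---|---|---|---|
| $\mathcal L_p$, $0<p<1/2$ | $\Lambda^{-2p}$ | $\Lambda^{-p/(1-p)}$ | $\Lambda^{p(1-2p)/(1-p)}$ |
| $\mathcal L_0$ | $\Lambda^{-1/2}$ | $c\theta$ | $\log^2\Lambda$ |
| $\mathcal L_{-q}$, $0<q<1/3$ | $1/(2+2c)$ | $c\theta$ | $\Lambda^{\min(4q^2,\,1-3q)/(2+2q)}/\log\Lambda$ |
| $\Lambda^{-1}\mathcal L_1+\mathcal L_{-1}$ | $\Lambda^{-1}$ | $\Lambda^{-1/2}$ | $\Lambda^{1/2}$ |

*Proof:* See Appendix C. ■

Uniform weights face a conflict in these examples. The large eigenvalues require $\alpha$ to be close to one, while the small ones require it to be close to zero. A subsample captures the large eigenvalues, and its low rank confines the sampling noise to few directions.

Multiplying $\mathbf R$ and $\hat{\mathbf R}$ by $\Lambda^{-1/4}$ makes $\mathcal L_1+\mathcal L_{-1}$ proportional to the loss in the last row. Hence *the plain sum of the two quadratic losses of [1] has infinite gain*, although each summand has gain one.

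The weights $\tau_\nu$ give ordinary linear shrinkage computed from $\nu N$ samples. Under these losses, therefore, additional i.i.d. Gaussian samples can make optimally tuned linear shrinkage worse by an arbitrarily large factor.

### B. Strict Gain in the Remaining Range

*Proposition 7:* Let $-1/2<p\le-1/3$ and $c>1$. There are a spectrum $H$ as in (11), a weight distribution $\tau$ with two positive values, and $\rho>0$ such that $\bar{\mathcal L}_p(\tau,\rho)<\bar{\mathcal L}_p^{\rm u}$. Moreover, $\Gamma_{-1/3}\ge1.8$.

*Proof:* See Appendix D. ■

## VI. Conclusions

Among the power losses with $-1\le p\le1$, uniform weights are asymptotically optimal for all spectra and aspect ratios exactly when $|p|\ge1/2$. Over all real $p$, they are optimal up to a constant factor exactly when $p\notin(-1/3,1/2)$. We have not determined the value of $\Gamma_p$ on $(-1/2,-1/3]$, or whether $\Gamma_p=1$ for $|p|>1$. The rates in Proposition 6 are proved only as lower bounds.

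## Appendix A: Proof of Lemmas 1 and 2, and Some Useful Relations

### A. Proof of Lemma 1

The system (3) is equivalent to $1=\int r(a\delta r+\lambda\delta)^{-1}d\mu$, where $a$ is the function of $\delta$ in the second equation. Since $a\delta$ is nondecreasing in $\delta$, the right side decreases strictly from $\infty$ to $0$. The solution is therefore unique and depends continuously on $(c,H,\tau)$.

We use two published results.

- Let $a_M$ solve (3) with $M/N$ and the empirical distributions. For $\lambda>0$ and deterministic $\mathbf\Theta$ of bounded trace norm, almost surely
$$\mathsf{tr}\,\mathbf\Theta\big[(\mathbf Y\mathbf T\mathbf Y^H/N+\lambda\mathbf I)^{-1}-(a_M\mathbf R+\lambda\mathbf I)^{-1}\big]\to0.$$
See [14] and [1, Lemma 9].
- If $\mathbf X_1$ is a $k\times N$ block of $\mathbf X$ and $k/N\to d>0$, the largest eigenvalue of $\mathbf X_1\mathbf X_1^H/N$ tends almost surely to $(1+\sqrt d)^2$. If $d<1$, the smallest tends to $(1-\sqrt d)^2$ [15, Ch. 5].

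By the second result, the measures $\Pi_M$ eventually have a common compact support. The first, with $\mathbf\Theta=\mathbf R^k/M$ and rational $\lambda$, shows that every limit point satisfies (5), which determines it. Since $\mathcal L_p=\int(f_p(x+\rho)-f_p(r))^2d\Pi_M$, we obtain (6).

Finally, $a=t_1-ct_2\bar r/\lambda+O(\lambda^{-2})$ as $\lambda\to\infty$. Expanding (5) gives (7).

### B. Proof of Lemma 2

A Stieltjes function has the form $b+\int_{[0,\infty)}(\lambda+y)^{-1}d\sigma(y)$ with $b\ge0$ and $\sigma\ge0$. A function $g$ is a complete Bernstein function (CBF) if $g(\lambda)/\lambda$ is Stieltjes. A nonzero $g$ is a CBF if and only if $1/g$ is Stieltjes. A CBF of a Stieltjes function is Stieltjes. These facts are in [16, Ch. 7].

As a function of $\delta$, $a=\int_{t>0}(\delta+1/t)^{-1}d\tau$ is Stieltjes. Hence $1/(a\delta)$ is Stieltjes, and its limit at infinity is at least one. It follows that $1/a-\delta$ is a nonzero CBF of $\delta$.

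By (5), $\delta(\lambda)=c\,\mathsf E[r/(x+\lambda)]$ is Stieltjes. Therefore $\alpha(\lambda)=(1/a-\delta)^{-1}$ is a CBF of $\lambda$. It is nondecreasing and tends to $t_1$.

For each $s\ge0$, the function $(\alpha(\lambda)s+\lambda)^{-1}$ is now Stieltjes, with expansion $\lambda^{-1}-t_1s\lambda^{-2}+o(\lambda^{-2})$. It is thus the transform of a probability measure on $[0,\infty)$ with mean $t_1s$. Given $(s,r)$, draw $x$ from this measure.

At the point $\lambda$, the pair $(\delta,a)$ also solves (3) for the uniform weight $\alpha(\lambda)$. Thus $\mathsf E[(\alpha(\lambda)s+\lambda)^{-1}\mid r]=(ar+\lambda)^{-1}$, and the constructed pair satisfies (5).

### C. Relations Along the Ridge Path

Define

$$D(\kappa)=\int\frac r{r+\kappa}\,d\mu,\qquad W(\kappa)=-\kappa\frac{dD}{d\kappa}=\int\frac{r\kappa}{(r+\kappa)^2}\,d\mu.$$

The function $D$ is convex and decreasing. Also $|dW/d\log\kappa|\le W$, so

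$$W(\tilde\kappa)\le W(\kappa)\max(\tilde\kappa/\kappa,\ \kappa/\tilde\kappa).\tag{12}$$

Let $\tau\ne\varepsilon_0$. Unless an argument is displayed, $D$ and $W$ are evaluated at $\kappa=\kappa(\lambda):=\lambda/a(\lambda)$. With $u=\delta t/(1+\delta t)$, equations (3) and (5) give

$$D=a\delta=\int u\,d\tau<1,\qquad \mathsf E\left[\frac\lambda{x+\lambda}\,\Big|\,r\right]=\frac\kappa{r+\kappa}.\tag{13}$$

Set

$$U=\int u(1-u)\,d\tau,\qquad Z=\frac{DU}{D-U},\qquad v(\lambda)=\int\mathsf{var}\Big(\frac1{x+\lambda}\,\Big|\,r\Big)\,d\mu.$$

*Lemma 8:* The functions $a$ and $\kappa$ increase with $\lambda$, while $\delta$ and $D$ decrease. We have $U\le Z\le1-D$. For a uniform weight $\alpha$, we have $Z=1-D$ and $a=\alpha(1-D)$. Furthermore,

$$d\log a=-\frac{dD}Z,\qquad \frac{d\log a}{d\log\lambda}=\frac W{W+Z},\qquad v=\frac{W^2}{\lambda^2(W+Z)}.\tag{14}$$

If primes denote values at $\lambda'\le\lambda$, and $\Delta=D'-D$, then

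$$|W-W'|\le\Delta,\qquad Z\le Z'+\Delta,\qquad \Delta\le(a/a'-1)Z'.\tag{15}$$

*Proof:* Use $\delta$ as the parameter, and write $u_k=\int u^kd\tau$. Then

$$\frac{dD}{d\log\delta}=U,\qquad \frac{d\log a}{d\log\delta}=-\frac{u_2}{u_1}.$$

Together with $dD=-W\,d\log\kappa$ and $\lambda=a\kappa$, these give the monotonicity statements and the first two identities in (14). Differentiating (5) shows that the conditional variance is $r(ar+\lambda)^{-2}\,da/d\lambda$. Integrating over $r$ gives the third identity.

The bound $U\le Z$ is immediate. Also $D+Z=u_1^2/u_2\le1$, with equality for uniform weights. The logarithmic derivative of $u_1^2/u_2$ in $\log\delta$ is $2(u_3/u_2-u_2/u_1)\ge0$. This proves $Z\le Z'+\Delta$.

Substituting that bound in $d\log a=-dD/Z$ gives $\log(a/a')\ge\log(1+\Delta/Z')$. Finally, $|dW|\le|dD|$. ■

## Appendix B: Proof of Proposition 5

Let $q=-p\in[1/3,1/2)$. All implicit constants in this appendix depend only on $q$. Fix $c$, $H$, $\tau\ne\varepsilon_0$, and $\rho$, and put $\mathcal E=c\,\bar{\mathcal L}_{-q}(\tau,\rho)$. A subscript $0$ denotes evaluation at $\lambda=\rho$.

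We split the loss at the scale where $a$ has doubled. Below that scale the estimator behaves like $a_0\mathbf R+\rho\mathbf I$ plus noise. Above it, the entire contribution of the population eigenvalues is $O(\mathcal E)$.

### A. A Resolvent Form of the Loss

For $y,r>0$ and $0<\ell\le\infty$, let

$$d_\ell(y,r)=\int_0^\ell z^{1-2q}\Big(\frac1{y+z}-\frac1{r+z}\Big)^2dz.$$

Then

$$d_\ell(y,r)\lesssim(y^{-q}-r^{-q})^2,\quad\text{and the reverse bound holds if }\min(y,r)\le8\ell.\tag{16}$$

Indeed, for $y\le r$ the right side is comparable to $y^{-2q}(1-y/r)^2$. The upper bound follows from $r+z\ge r$, and the lower bound from integrating over $z\le y/8$.

Define

$$\mathcal B_\ell=\int d_\ell(a_0r+\rho,r)\,d\mu,\qquad \mathcal V_\ell=\int_0^\ell z^{1-2q}v(\rho+z)\,dz.$$

Writing a variance as half the mean squared difference of two independent copies shows that $v$ varies by a factor of at most $16$ on $[\rho,2\rho]$. Together with (16), this gives, for $\ell\ge\rho$,

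$$\int_\rho^{\rho+\ell}\lambda^{1-2q}v(\lambda)\,d\lambda\lesssim\mathcal V_\ell\lesssim\mathcal E.\tag{17}$$

We will repeatedly use the Cauchy–Schwarz step in Hardy's inequality:

$$\Big(\int_b^\lambda g(\xi)\frac{d\xi}\xi\Big)^2\le\frac{\lambda^q}q\int_b^\lambda g(\xi)^2\xi^{-q-1}d\xi.\tag{18}$$

*Lemma 9:* For any nonzero weights, if $\ell\ge\rho$ and $a\le4a_0$ on $[\rho,\rho+\ell)$, then $c\,\mathsf E\,d_\ell(x+\rho,r)\simeq\mathcal B_\ell+\mathcal V_\ell$.

*Proof:* Decompose into squared bias and variance, conditionally on $r$. The variance is $\mathcal V_\ell$. The squared bias is $\mathcal B_\ell$ with $a_0$ replaced by $a(\lambda)$, where $\lambda=\rho+z$. The effect of this replacement satisfies

$$\int\Big(\frac1{ar+\lambda}-\frac1{a_0r+\lambda}\Big)^2d\mu\le\frac{(a-a_0)^2W}{aa_0\lambda^2}\lesssim\frac W{\lambda^2}\log^2\frac a{a_0}.$$

Let $m(\lambda)$ be the minimum of $W+Z$ on $[\rho,\lambda]$. By (15), $W\le3m(\lambda)$. By (14) and (18),

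$$m(\lambda)\log^2\frac{a(\lambda)}{a_0}\lesssim\lambda^q\int_\rho^\lambda\xi^{1-q}v(\xi)\,d\xi.\tag{19}$$

Multiply by $\lambda^{-2}z^{1-2q}\le\lambda^{-1-2q}$ and integrate. Fubini's theorem and (17) bound the result by a constant times $\mathcal V_\ell$. The triangle inequality completes the proof. ■

### B. The Large Eigenvalues

Define $\lambda_1$ by $a(\lambda_1)=2a_0$, with $\lambda_1=\infty$ if there is no solution. Put $\ell=\lambda_1-\rho$. Since $\kappa$ increases, $\lambda_1\ge2\rho$. Hence $\ell\ge\rho$ and $\ell\ge\lambda_1/2$, and Lemma 9 gives

$$\mathcal B_\ell+\mathcal V_\ell\lesssim\mathcal E.\tag{20}$$

For the rest of this subsection, suppose $\lambda_1<\infty$. A subscript $1$ denotes evaluation there, and $m=m(\lambda_1)$. Equations (15), (17), and (19) yield

$$W_1\le m,\qquad Z_1\le2m,\qquad m\lambda_1^{-2q}\lesssim\mathcal E.\tag{21}$$

If $4\lambda_1<r\le\kappa_1$, then (13) implies $\mathsf P(x\le2\lambda_1\mid r)\ge1/4$. The conditional loss is therefore $\gtrsim\lambda_1^{-2q}$. Consequently,

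$$\int_{r>4\lambda_1}\frac{\kappa_1}{r+\kappa_1}\,d\mu\le\mu\big((4\lambda_1,\kappa_1]\big)+2W_1\lesssim\lambda_1^{2q}\mathcal E.\tag{22}$$

Let $\tilde x$ and $\tilde\kappa$ belong to any nonzero weight distribution, with the same $c$ and $H$. We have

$$(\tilde x+\lambda_1)^{-2q}\lesssim\int_{\lambda_1}^\infty\frac{\lambda^{-2q}}{\tilde x+\lambda}\,d\lambda.$$

Replacing $\kappa_1$ by $\tilde\kappa$ increases the left side of (22) by at most $(D_1-D(\tilde\kappa))_+$. Thus (13) gives

$$\mathcal T(\tilde x):=c\,\mathsf E\big[(\tilde x+\lambda_1)^{-2q};\,r>4\lambda_1\big]\lesssim\mathcal E+\int_{\lambda_1}^\infty\big(D_1-D(\tilde\kappa(\lambda))\big)_+\frac{d\lambda}{\lambda^{1+2q}}.\tag{23}$$

For the given weights and $\lambda\ge\lambda_1$, put $F=m+D_1-D$. By (15) and (21), $W+Z\le3F$. Also $0\le dF/d\log\lambda\le W$, so $(d\sqrt F/d\log\lambda)^2\le\lambda^2v$. Inequality (18) yields

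$$F(\lambda)\lesssim m+\lambda^q\int_{\lambda_1}^\lambda\xi^{1-q}v(\xi)\,d\xi.$$

Substitution in (23), followed by (17) and (21), shows that $\mathcal T(x)\lesssim\mathcal E$.

For $r>4\lambda_1$, the two cases $x\le2r$ and $x>2r$ give

$$r^{-2q}\lesssim(x+\lambda_1)^{-2q}+\big((x+\rho)^{-q}-r^{-q}\big)^2.$$

Hence

$$\int_{r>4\lambda_1}r^{-2q}\,d\mu\lesssim\mathcal E.\tag{24}$$

### C. Choice of the Uniform Estimator

Put $g_0=1-D_0$. If $\lambda_1=\infty$, set $K=1$. Otherwise set

$$n=\min(g_0,D_1),\qquad K=\max\Big\{1,\ \tfrac1{10}\min\big(\sqrt{n/m},\ 1/a_0\big)\Big\}.$$

We construct a uniform estimator, whose quantities carry hats, with the following properties:

1. $\hat a(\hat\rho)=Ka_0$, $\hat\rho\le\rho$, and $\hat g:=1-D(\hat\kappa(\hat\rho))\le g_0$.
2. $\hat{\mathcal B}_\ell\le\mathcal B_\ell$.
3. For $0\le z<\ell$, $\hat a(\hat\rho+z)\le4Ka_0$ and $\hat v(\hat\rho+z)\lesssim v(\rho+z)$.

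*Case $K=1$.* Take $\hat\rho=\rho$ and $\hat\alpha=\alpha(\rho)$. Properties 1 and 2 are immediate.

The function $\kappa(1-D(\kappa))$ increases where it is positive, and it equals $\lambda/\alpha(\lambda)$ along the path. Since $\alpha(\lambda)$ is nondecreasing, $\hat\kappa\ge\kappa$ for $\lambda\ge\rho$. On $[\rho,\lambda_1)$ we therefore have

$$a_0\le\hat a\le a\le2a_0,\qquad \kappa\le\hat\kappa\le2\kappa.$$

Thus $\hat W\le2W$ and $\hat Z=1-D(\hat\kappa)\ge Z$. By (14), $\hat v\le4v$.

*Case $K>1$.* Now $K^2m\le n/100$ and $Ka_0\le1/10$. We first show that $W+Z\lesssim m$ throughout $[\rho,\lambda_1]$.

Let a star denote a point of this interval at which $W+Z=m$, and put $k=\delta_0/\delta_*\ge1$. We have $U_*\le m\le D_*/100$. Concavity of $\int u\,d\tau$ in $\delta$ gives $D_0\le D_*+(k-1)U_*$. Since $\delta=D/a$,

$$k\le2D_0/D_*\le2+k/50,$$

so $k\le3$. It follows that $U_0\le kU_*\le3m\le D_0/2$, and hence $Z_0\le6m$. Also $W_0\le W_*+D_0-D_*\le3m$. By (15),

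$$D_0-D_1\le6m,\qquad W+Z\le21m\quad\text{on }[\rho,\lambda_1].\tag{25}$$

Choose

$$\hat\rho=\rho\,\frac{1-Ka_0}{1-a_0}\in[\rho/2,\rho],\qquad \hat\kappa_0=\frac{\hat\rho}{Ka_0}\in\Big[\frac{\kappa_0}{2K},\,\kappa_0\Big].$$

Integrating (12) gives $D(\hat\kappa_0)-D_0\le2KW_0\le6Km\le g_0/2$. Thus $\hat g=1-D(\hat\kappa_0)$ lies in $[g_0/2,g_0]$, and the weight $\hat\alpha=Ka_0/\hat g$ gives property 1.

For every $r$, the number $Ka_0r+\hat\rho$ lies between $r$ and $a_0r+\rho$. This gives property 2.

For property 3, evaluate hatted quantities at $\hat\rho+z$ and the others at $\lambda=\rho+z$. We have $\hat\kappa\le\lambda/a_0\le2\kappa\le2\kappa_1$. Convexity of $D$ and (25) give

$$g_0/2\le\hat Z=1-D(\hat\kappa)\le g_0+6m+W_1\le2g_0.$$

Therefore $\hat a=\hat\alpha\hat Z\le4Ka_0$, and $\hat\kappa\ge\kappa/(8K)$. By (12), $\hat W\le8KW$. Finally, (25) yields

$$\hat v\lesssim\frac{K^2W^2}{\lambda^2g_0}\le\frac{W^2}{\lambda^2m}\lesssim v.$$

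In both cases, Lemma 9 applied to the uniform estimator and (20) give

$$c\,\mathsf E\,d_\ell(\hat x+\hat\rho,r)\lesssim\mathcal E.\tag{26}$$

If $\lambda_1=\infty$, this proves the proposition by (16).

### D. The Remaining Term

Suppose $\lambda_1<\infty$. Pairs with $\min(\hat x+\hat\rho,r)\le4\lambda_1$ are covered by (16) and (26). For the other pairs, the loss is $\lesssim r^{-2q}+(\hat x+\lambda_1)^{-2q}$. In view of (24), it remains to prove that $\mathcal T(\hat x)\lesssim\mathcal E$.

If $Ka_0\ge1/10$, then Jensen's inequality and (5) give

$$\mathsf E[(\hat x+\lambda_1)^{-2q}\mid r]\le(r/10)^{-2q},$$

and (24) applies.

Otherwise, $K\ge\frac1{10}\sqrt{n/m}$. For $\lambda\ge\lambda_1$, put $\hat\Delta=(D_1-D(\hat\kappa))_+$. Property 1 gives $\hat a\ge Ka_0$ and

$$\hat a=\frac{Ka_0(1-D(\hat\kappa))}{\hat g}\ge\frac{Ka_0\hat\Delta}{g_0}.$$

Since $\hat\Delta\le D_1$, these imply $\hat a\ge Ka_0\max(1,\hat\Delta/n)$. Convexity of $D$ gives

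$$\hat\Delta\le\frac{W_1\hat\kappa}{\kappa_1}\le\frac{2ma_0\lambda}{\hat a\lambda_1}.$$

Combining the last two bounds,

$$\hat\Delta\le n\min(w,\sqrt w),\qquad w=\frac{2m\lambda}{Kn\lambda_1}.$$

Because $1/2<2q<1$, the integral in (23) is at most a constant times

$$m\lambda_1^{-2q}\,(n/m)^{1-2q}K^{-2q}.$$

If $n\le m$, the product of the last two factors is at most one. If $n>m$, it is $\lesssim(n/m)^{1-3q}\le1$, since $q\ge1/3$. Now (21) completes the proof. ■

## Appendix C: Proof of Proposition 6

Here $H$ is given by (11), and constants do not depend on $\Lambda$.

### A. Lower Bounds for Uniform Weights

*Lemma 10:* Fix $p$ and $c$. Let $\Lambda\to\infty$ with $\theta\to\theta_*\in[0,1)$ and $c\theta_*<1$. There is $L_0>0$ such that, for large $\Lambda$, the inequality $L:=\bar{\mathcal L}_p(\varepsilon_\alpha,\rho)\le L_0$ implies

$$\alpha+|\rho-1|\lesssim\sqrt L,\qquad 2\alpha\Lambda+2\le\Lambda/2,$$

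and, for every exponent $p'$,

$$\bar{\mathcal L}_{p'}(\varepsilon_\alpha,\rho)\ge\frac\theta2\big(f_{p'}(\Lambda)-f_{p'}(2\alpha\Lambda+2)\big)^2.\tag{27}$$

*Proof:* For unit weights,

$$a=1-c\theta\frac{a\Lambda}{a\Lambda+\lambda}-c(1-\theta)\frac a{a+\lambda}.$$

Thus $a\ge(1-c\theta)/(1+c/\lambda)$, and $a$ converges to the positive solution of

$$a=1-c\theta_*-c(1-\theta_*)\frac a{a+\lambda}.$$

The laws of $s$ given $r=1$ have mean one, so (5) shows that they converge weakly. The limit is not a point mass, because the limiting $a$ depends on $\lambda$.

There are therefore two bounded open intervals, at positive distance from each other, whose conditional probabilities stay bounded below. Each contains a point $s_i\ge0$ with $|f_p(\alpha s_i+\rho)-f_p(1)|\lesssim\sqrt L$. For small $L_0$, this gives $|\alpha s_i+\rho-1|\lesssim\sqrt L$ for $i=1,2$. The first two assertions and $\rho\le2$ follow.

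Finally, (7) and Markov's inequality give $\mathsf P(s<2\Lambda\mid r=\Lambda)\ge1/2$, which proves (27). ■

The lemma gives the following bounds for the four rows of the table.

1. For $0<p<1/2$, we have $\theta\Lambda^{2p}=1$, so $\bar{\mathcal L}_p^{\rm u}\gtrsim1$.
2. For $p=0$, either $L>\Lambda^{-1/4}$ or $\alpha\lesssim\Lambda^{-1/8}$. In both cases $L\gtrsim\Lambda^{-1/2}\log^2\Lambda$.
3. For $p=-q$, either $L>L_0$ or $L\gtrsim(\Lambda\sqrt L+1)^{-2q}$. Hence $\bar{\mathcal L}_{-q}^{\rm u}\gtrsim\Lambda^{-2q/(1+q)}$.
4. For the combined loss, either $\bar{\mathcal L}_{-1}>L_0$, or (27) with $p'=1$ gives $\Lambda^{-1}\bar{\mathcal L}_1\ge1/8$. The combined loss is thus $\gtrsim1$.

### B. Upper Bounds for the First and Last Rows

For $\tau_\nu$, we have $t_1=1$, $t_2=1/\nu$, and $D=\nu(1-a)$. Letting $\lambda\downarrow0$ in (13) gives $\mathsf P(x>0)\le\nu/c$.

Let $0<p<1/2$. Given $r=1$, the loss is at most $x^{2p}$. By Hölder's inequality and (7), its conditional mean is $\lesssim\nu^{1-2p}$. For $r=\Lambda$, use $(w^p-1)^2\le(w-1)^2$, (7), and $\bar r\le2\theta\Lambda$. Altogether,

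$$\bar{\mathcal L}_p(\tau_\nu,1)\lesssim\nu^{1-2p}+\theta\Lambda^{2p}\Big(\frac1{\Lambda^2}+\frac\theta\nu\Big)\lesssim\Lambda^{-p(1-2p)/(1-p)}.$$

In the last row, $\bar r\le2$, and

$$\bar{\mathcal L}_1(\tau_\nu,1)=1+c\bar r^2/\nu,\qquad \bar{\mathcal L}_{-1}(\tau_\nu,1)\le\nu/c+\theta.$$

The combined loss is therefore $\lesssim\Lambda^{-1/2}$.

### C. Upper Bounds for the Middle Rows

With $\nu=c\theta$, the relation $a=1-D/\nu$ becomes

$$\lambda=\frac{\kappa^2}{\Lambda+\kappa}-\frac{1-\theta}\theta\,\frac\kappa{1+\kappa}.$$

Hence $\kappa\ge\sqrt{\Lambda\lambda}$. For $\lambda\le\Lambda$ and $1/\theta\le\Lambda$, we also have $\kappa\le3\sqrt{\Lambda(\lambda+1/\theta)}$. In these respective ranges, (13) gives

$$\mathsf E\Big[\frac x{x+\lambda}\,\Big|\,r=1\Big]\le\frac1{\sqrt{\Lambda\lambda}},\qquad \mathsf P(x\le\lambda\mid r=\Lambda)\le6\sqrt{\frac{\lambda+1/\theta}\Lambda}.\tag{28}$$

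Given $r=1$, the loss in either row is at most

$$\log^2(1+x)\lesssim\int_1^\infty\frac x{x+\lambda}\,\lambda^{-3/4}\,d\lambda.$$

By (28), its conditional mean is $\lesssim\Lambda^{-1/2}$.

Now condition on $r=\Lambda$. For $p=0$, the event $x+1>\Lambda$ contributes $O(1)$ by (7). Its complement contributes at most a constant times

$$\int_1^\Lambda\log\frac\Lambda\lambda\,\Big(\sqrt{\lambda/\Lambda}+\Lambda^{-1/4}\Big)\frac{d\lambda}\lambda\lesssim1.$$

Thus $\bar{\mathcal L}_0(\tau_\nu,1)\lesssim\Lambda^{-1/2}$.

For $p=-q$, the loss is at most $\min(x+1,\Lambda)^{-2q}$, and $\theta$ is fixed. Hence

$$\bar{\mathcal L}_{-q}(\tau_\nu,1)\lesssim\Lambda^{-1/2}+\Lambda^{-2q}+\Lambda^{-1/2}\int_1^\Lambda\lambda^{-2q-1/2}d\lambda\lesssim\Lambda^{-\min(2q,1/2)}\log\Lambda.$$

Dividing the lower bounds by these upper bounds proves the proposition. ■

## Appendix D: Proof of Proposition 7

Let $q=-p\in[1/3,1/2)$. Fix $d\in(0,1)$ and take $\theta=d/c$ in (11). We compute the leading constant of the loss as $\Lambda\to\infty$, and then choose $d$ and the weights.

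### A. The Leading Constant

Fix $\tau$ with compact support in $(0,\infty)$. The nonzero eigenvalues of $\mathbf Y\mathbf T\mathbf Y^H/N$ are those of $\mathbf T^{1/2}\mathbf X^H\mathbf R\mathbf X\mathbf T^{1/2}/N$. Since the limit depends only on $(c,H,\tau)$, we may take $\mathbf R$ diagonal with entries $1$ and $\Lambda$, and the weights in the support of $\tau$.

The last matrix then has the form $\Lambda\mathbf A+\mathbf B$, with $\mathbf A,\mathbf B$ positive semidefinite and bounded. The rank of $\mathbf A$ is $(\theta+o(1))M$. Its nonzero eigenvalues are bounded away from zero, by the result quoted in Appendix A and $d<1$. Weyl's inequalities give

$$x\in[0,C]\cup[\Lambda/C,\,C\Lambda],$$

where $C$ does not depend on $\Lambda$. For large $\Lambda$, the second interval has probability $\theta$. Therefore, by (7),

$$\mathsf P(x\le C,\ r=\Lambda)=\mathsf P(x\ge\Lambda/C,\ r=1)=O(1/\Lambda).\tag{29}$$

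Write $\mathcal D(\delta)=\int\delta t(1+\delta t)^{-1}d\tau$, which increases from $0$ to $1$. Let a star now denote evaluation at the solution of $\mathcal D(\delta_*)=d$.

For fixed $\lambda$, (13) gives $\mathcal D(\delta)\le d+(c-d)a/(a+\lambda)$, so $\delta$ stays bounded as $\Lambda\to\infty$. Thus $x$ given $r=1$ converges in law to a variable $\xi$ with

$$\mathsf E\frac1{\xi+\lambda}=\frac1{a+\lambda},\qquad \mathcal D(\delta)=d+\frac{(c-d)a}{a+\lambda},\qquad a=\frac{\mathcal D(\delta)}\delta.$$

Expanding as $\lambda\to\infty$, and using $d\log a=-d\mathcal D/Z$, gives

$$\mathsf{var}\,\xi=\frac{(c-d)\,d^2}{\delta_*^2Z_*}.\tag{30}$$

Next put $\lambda=\Lambda z$ in (3) and (5). Then $x/\Lambda$ given $r=\Lambda$ converges in law to a variable $\zeta$ with

$$\mathsf E\frac1{\zeta+z}=\frac\delta d,\qquad z\delta=d-\mathcal D(\delta).$$

The identity $y^{-2q}=\frac{\sin2\pi q}\pi\int_0^\infty z^{-2q}(y+z)^{-1}dz$ and integration by parts yield

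$$\mathsf E\,\zeta^{-2q}=\frac{\sin2\pi q}{\pi(1-2q)d}\int_0^{\delta_*}\Big(\frac{d-\mathcal D(\delta)}\delta\Big)^{1-2q}d\delta.\tag{31}$$

Multiply all weights by $\alpha$, and set $\alpha_\Lambda=\Lambda^{-q/(1+q)}$. Uniformly for $\alpha\simeq\alpha_\Lambda$ and $\rho=1+O(\alpha_\Lambda)$, Taylor expansion and (29) give the loss

$$(1-\theta)q^2\,\mathsf E(\alpha\xi+\rho-1)^2+\theta(\alpha\Lambda)^{-2q}\,\mathsf E\,\zeta^{-2q}+o(\alpha_\Lambda^2).$$

Minimizing the leading terms over $\rho$ and $\alpha$ gives

$$(C_0+o(1))\,J(\tau)^{1/(1+q)}\alpha_\Lambda^2,\tag{32}$$

where $C_0>0$ does not depend on $\tau$. By (30) and (31), we may take

$$J(\tau)=Z_*^{-q}\int_0^1\Big(\frac{d-\mathcal D(\delta_*y)}y\Big)^{1-2q}dy.$$

For $\tau=\varepsilon_1$, expression (32) describes the global infimum. Indeed, if the loss is $O(\alpha_\Lambda^2)$, Lemma 10 forces $\alpha+|\rho-1|\lesssim\alpha_\Lambda$, and (27) forces $\alpha\gtrsim\alpha_\Lambda$. It therefore suffices to find $d$ and $\tau$ with $J(\tau)<J(\varepsilon_1)$.

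### B. Choice of the Weights

For $0<e\le d$, let

$$h=\frac{d-e}{1-e},\qquad \tau=(1-h)\varepsilon_1+h\varepsilon_t.$$

The value $e=d$ gives uniform weights. As $t\to\infty$,

$$\delta_*\to\frac e{1-e},\qquad U_*\to(1-d)e,\qquad d-\mathcal D(\delta_*y)\to\frac{(1-d)e(1-y)}{1-e+ey}.$$

Since $1/Z_*=1/U_*-1/d$, dominated convergence gives

$$J(\tau)\to\Big(1-\frac{(1-d)e}d\Big)^q\big((1-d)e\big)^{1-3q}I(e),$$

where

$$I(e)=\int_0^1\Big(\frac{1-y}{y(1-e+ey)}\Big)^{1-2q}dy.$$

The value $I(1)$ is finite because $q>1/4$. Letting first $t\to\infty$ and then $d\uparrow1$, with $e$ fixed, we obtain

$$\frac{J(\tau)}{J(\varepsilon_1)}\to\frac{e^{1-3q}I(e)}{I(1)}.\tag{33}$$

Moreover,

$$I'(e)=(1-2q)\int_0^1y^{2q-1}(1-y)^{2-2q}(1-e+ey)^{2q-2}\,dy.$$

As $e\uparrow1$, this tends to infinity by monotone convergence, since $y^{4q-3}$ is not integrable at zero. The derivative of $e^{1-3q}I(e)$ therefore also tends to infinity, and the right side of (33) is below one for some $e<1$.

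Choose this $e$, then $d$ close to one, then a large finite $t$, and finally a large finite $\Lambda$. This proves the strict inequality.

For $q=1/3$, let $e\downarrow0$ in (33). With $B$ denoting the beta function, (32) gives

$$\Gamma_{-1/3}\ge\Big(\frac{I(1)}{I(0)}\Big)^{3/4}=\Big(\frac{B(1/3,4/3)}{B(2/3,4/3)}\Big)^{3/4}>1.8.\qquad■$$
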